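# Advice Is Almost Free in Online Bipartite Fractional Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

In online bipartite fractional matching with a suggested matching as advice, the best possible robustness is $1-1/e$. We ask how much consistency beyond $1-1/e$ can be bought by giving up only $\varepsilon$ of this robustness. Known algorithms gain order $\varepsilon^{2/3}$ in the unweighted setting and order $\varepsilon$ with vertex weights, while the known hardness bound allows a constant gain even at $\varepsilon=0$. We show that the optimal gain is zero at $\varepsilon=0$, but exceeds every positive power of $\varepsilon$ as $\varepsilon\to0$. In the unweighted setting it is
$$\exp\Big(-(1+o(1))\sqrt{\ln(1/\varepsilon)\ln\ln(1/\varepsilon)}\Big).$$
For vertex-weighted matching and fractional AdWords it is $\varepsilon^{\Theta(1/\ln\ln(1/\varepsilon))}$. Our algorithm stakes a small amount of robustness on the advice and repeatedly reinvests its winnings. The matching hardness results use input distributions on which no algorithm beats $1-1/e$, although the advice is occasionally almost perfect.

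## 1 Introduction

Online bipartite matching models the allocation of known resources to requests that arrive one at a time. Each request reveals which resources can serve it and must be assigned immediately. The optimal competitive ratio is $\rho:=1-1/e$ [KVV90]. In the fractional problem this ratio is attained by Balance, also with vertex weights and for AdWords [KP00, MSVV07, BJN07].

A learning-augmented algorithm additionally receives a suggested assignment with each request. It is *$r$-robust* if it always earns an $r$-fraction of the optimum, and *$c$-consistent* if it always earns a $c$-fraction of the value of the advice. Choo, Jin, and Shin [CJS25] gave two algorithms whose tradeoffs dominate a random choice between Balance and the advice: LAB for vertex weights, and PAW for unweighted graphs. Lindermayr, Megow, and Paul [LMP26] improved the vertex-weighted tradeoff to $c=1+r+\ln(1-r)$.

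Near optimal robustness, these guarantees are far from the known hardness bound. At robustness $\rho-\varepsilon$, the consistency of PAW exceeds $\rho$ by $\Theta(\varepsilon^{2/3})$, and that of the weighted algorithms by $\Theta(\varepsilon)$. On the other side, the factor-revealing LP of [CJS25] still permits consistency $0.731$ at robustness exactly $\rho\approx0.632$. This leads to our question: *how much robustness does the first bit of extra consistency cost?*

### 1.1 Our contributions

Let $G(\varepsilon)$ be the supremum of $c-\rho$ over all algorithms that are $(\rho-\varepsilon)$-robust and $c$-consistent. We write $G_{\rm uw}\ge G_{\rm vw}\ge G_{\rm ad}$ for this *gain* in unweighted matching, vertex-weighted matching, and AdWords, all fractional.

**Theorem 1.** *As $\varepsilon\to0$,*
$$G_{\rm uw}(\varepsilon)=\exp\Big(-(1+o(1))\sqrt{\ln(1/\varepsilon)\,\ln\ln(1/\varepsilon)}\Big).$$

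**Theorem 2.** *As $\varepsilon\to0$, both $G_{\rm vw}(\varepsilon)$ and $G_{\rm ad}(\varepsilon)$ are $\varepsilon^{\Theta(1/\ln\ln(1/\varepsilon))}$.*

In both theorems the algorithm is deterministic, accepts fractional advice, and needs no estimate of the optimum or of the number of arrivals. The hardness results hold for randomized algorithms and integral advice.

Thus a small consistency gain $\delta$ costs less robustness than any fixed power of $\delta$. The theorems also separate the unweighted tradeoff from the vertex-weighted one. Since $G$ is non-decreasing, they determine the endpoint of both tradeoffs, lowering the bound $0.731$ to its true value.

**Corollary 3.** *No $(1-1/e)$-robust algorithm has consistency above $1-1/e$, even for unweighted graphs with integral advice.*

Our algorithm, Parlay, monitors a single global quantity, the *surplus* over the guarantee $\rho\cdot\mathsf{OPT}$ that it has already secured. It risks a tiny amount of surplus on a small perturbation of Balance. We show that, unless the desired consistency is reached anyway, this bet returns many times its stake while part of the input is still to come. The winnings pay for a larger perturbation, and so on.

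For hardness, we build input distributions on which every algorithm earns at most a $\rho$-fraction in expectation. If the advice is nearly perfect with probability $P$, then a robustness loss of $\varepsilon$ can finance a gain of only about $\varepsilon/P$ on that event. The task is to make $P$ large.

Our results are asymptotic. We have not optimized constants and claim no improvement at moderate values of $\varepsilon$.

### 1.2 Related work

**Learning-augmented algorithms for online matching.** Suggested allocations were introduced for AdWords by Mahdian, Nazerzadeh, and Saberi [MNS12] and extended to Display Ads in [SE23]. Jin and Ma [JM22] found the exact tradeoff for two stages. The opposite endpoint of the unweighted tradeoff is known: consistency $1$ forces robustness at most $1/2$ [CGLB24].

The closest works are [CJS25] and [LMP26]. From [CJS25] we take a penalty that depends on the advised load, the push-then-fill structure of PAW, and the idea of a common prefix with two possible continuations. The algorithm of [LMP26] spends a dual reserve that is kept separately at each offline vertex. Our surplus is pooled over the whole graph and is compounded.

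**Other ideas that we use.** Our potential comes from the primal-dual analysis of Balance [BJN07, DJK13], and our hard distributions refine the random upper-triangular instance of [KVV90]. Following a learned policy only while a safety margin allows it is a known device; see, e.g., [LYR23]. The correspondence between rare events and betting strategies that multiply their capital goes back to Ville [Vil39].

**Paper outline.** Section 2 defines the model and the surplus. Section 3 presents Parlay and proves the lower bounds on $G$. Section 4 proves the upper bounds, and Section 5 concludes.

## 2 Preliminaries

**AdWords and matching.** Each offline vertex $u$ has a budget $w_u>0$. An online vertex $v$ reveals bids $b_{u,v}\ge0$, and the algorithm irrevocably chooses $x_{u,v}\ge0$ with $\sum_u x_{u,v}\le1$. The *level* $X_u:=\sum_v b_{u,v}x_{u,v}/w_u$ must stay at most $1$. The algorithm's value is $\mathsf{ALG}:=\sum_u w_uX_u$, and $\mathsf{OPT}$ is the best value in hindsight.

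In vertex-weighted matching, $b_{u,v}$ is $w_u$ on edges and $0$ elsewhere. In the unweighted setting, moreover, $w_u=1$.

**Advice.** Each $v$ arrives with values $a_{u,v}$, which together form a feasible allocation. We denote its current levels by $A_u$ and put $\mathsf{ADVICE}:=\sum_u w_uA_u$.

**Definition 4** ([CJS25]). An algorithm is *$r$-robust* if $\mathbb E[\mathsf{ALG}]\ge r\cdot\mathsf{OPT}$ on every instance. It is *$c$-consistent* if $\mathbb E[\mathsf{ALG}]\ge c\cdot\mathsf{ADVICE}$ on every instance.

**Slices.** We process an online vertex in finitely many *slices*. A slice of size $\theta$ has the bids of $v$, supply $\theta$, and advice $\theta a_{u,v}$. It raises each $A_u$ by at most $\theta$. Slicing changes neither the final optimum nor the final value of the advice. During the execution, all quantities, including $\mathsf{OPT}$, refer to the slices processed so far.

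**Surplus.** Let $p(z):=1-e^{z-1}$, so that $1/e\le-p'\le1$ on $[0,1]$. Define
$$\Phi:=\sum_u w_u\int_0^{X_u}p(z)\,dz,\qquad Z:=\sum_u w_u(1-A_u)X_u,$$
$$S:=\Phi-\max_M\sum_u w_uM_u\,p(X_u),\qquad C:=\Phi-\sum_u w_uA_u\,p(X_u),$$
where $M$ ranges over the level vectors of all feasible allocations. We call $S$ the *surplus*. It can be computed online by linear programming, and $C\ge S$.

**Lemma 5.** *We have $\mathsf{ALG}-\rho\,\mathsf{OPT}\ge S$ and $\mathsf{ALG}-\rho\,\mathsf{ADVICE}\ge C+Z/e$.*

*Proof.* Let $\psi(z):=\rho-p(z)\ge z/e$. Since $z=\int_0^zp+\psi(z)$, every level vector $M$ satisfies
$$\mathsf{ALG}-\rho\sum_u w_uM_u=\Phi-\sum_u w_uM_u\,p(X_u)+\sum_u w_u(1-M_u)\psi(X_u).$$
Apply this to an optimal allocation and to the advice. ∎

## 3 Matching and AdWords with advice

We treat two cases together. Each has a threshold $\tau$ and a family of *test functions* $\omega$.

- **(U)** The instance is unweighted, $\tau=0$, and $\omega(z)=z\,p(z)^j$ for an integer $j\ge1$.
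- **(W)** The instance is any AdWords instance, $0<\tau\le1/80$, and $\omega(z)=\min\{1,z/\tau\}\,p(z)$.

In case (U), $\omega'=p^j-jzp^{j-1}(1-p)$ is a difference of two numbers in $[0,1]$, so $|\omega'|\le1$. In case (W), $-\omega'\le-p'\le1$. In both cases $0\le\omega\le1$ and $\omega(1)=0$.

**Steps.** For $\eta\in[0,1/30]$ and a test function $\omega$, let
$$q(A,z):=p(z)-\eta(1-A)\,\omega(z).$$
Then $q(A,1)=0$ and $\partial q/\partial z\le-1/e+\eta\le-1/3$. An *$(\eta,\omega)$-step* processes a slice of size $\theta$, with bids $b_u$ and advice $a_u$, in two phases.

1. **Push.** For each $u$, update $A_u$ and send flow to $u$ until $q(A_u,X_u)$ returns to its value before the update.
2. **Fill.** Continuously send the remaining supply to the vertices maximizing $b_u\,q(A_u,X_u)$, as long as this maximum is positive.

The update raises $q$ by at most $\eta\,\Delta A_u$. Hence the push sends at most $3\eta a_u$ to $u$, and the step is feasible. No value $q(A_u,X_u)$ is larger after the step than before it. For $\eta=0$ the step is that of Balance.

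**Parameters.** Fix an integer $K\ge5$. For $1\le k\le K+1$, we choose test functions $\omega_k$ and numbers $m_k$ as follows.

- **(U)** Let $\omega_k(z):=z\,p(z)^{K+2-k}$, $\;m_k:=81^{-(K+3)}(6K+18)^{1-k}$, and $\delta:=m_{K+1}/2500$.
- **(W)** Let $m_1:=10^{-4}$, $\;m_{k+1}:=m_k^2/1000$, $\;\tau:=m_{K+1}^4$, and $\delta:=\tau^2$. Every $\omega_k$ is the test function with this $\tau$.

Put $\xi:=25(\delta+\tau)$, and note that $m_k\ge100\xi$ for all $k$. Let $\eta_K:=1/30$, and let $\eta_k:=72\xi\eta_{k+1}/m_k$ for $k<K$. The *stakes* $\varepsilon_1,\dots,\varepsilon_{K+1}$ are then consistently defined by
$$\varepsilon_k=9\eta_k\xi\quad\text{and}\quad\varepsilon_{k+1}=\eta_km_k/8\qquad(1\le k\le K).$$

We have $\varepsilon_1=0.3\,\xi\prod_{k<K}(72\xi/m_k)$. The factor $72\xi/m_k$ is at most $K^{-(K+1-k)}$ in case (U), and at most $m_{K+1}^2=\delta^{1/4}$ in case (W). It follows that $\varepsilon_1\le\delta/16$ in both cases, and that
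$$2\varepsilon_1\le K^{-K^2/2}\ \text{ in case (U)},\qquad 2\varepsilon_1\le\delta^{K/4}\ \text{ in case (W)}.\tag{1}$$

**Algorithm description.** A *campaign of scale $T$* starts when $\mathsf{OPT}$ reaches $T$ and stops when $\mathsf{OPT}$ reaches $4T$. It begins with stage 1. Stage $k$ performs $(\eta_k,\omega_k)$-steps until one of the following happens.

- The surplus has risen by $\varepsilon_{k+1}T$ since the stage began. The stage is *won*, and stage $k+1$ begins if $k<K$.
- The surplus has fallen by $\varepsilon_kT$ since the stage began. The stage is *lost*, and the campaign has no further stages.

Whenever no stage is active, we perform steps with $\eta=0$.

Slices have size $\delta$, or the remaining supply of the online vertex if that is smaller. The values of $S$ and $\mathsf{OPT}$ after a step are continuous in the slice size. We therefore shorten a slice to the least size at which one of the above thresholds is reached, if there is one. This creates only finitely many slices, and no threshold is overshot.

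Let $T_0$ be half the optimal value of the first online vertex that has a positive bid. Parlay simulates two separate copies of the procedure, one with scales $T_0,4T_0,16T_0,\dots$ and one with scales $2T_0,8T_0,32T_0,\dots$. It outputs the average of their allocations.

**Intuition behind the algorithm.** A step slightly favors advised vertices. This costs surplus mainly when flow enters a vertex that has already been advised. Such flow also improves consistency, so if the final gain is below $\delta$, a stage in case (U) costs only $O(\eta\delta T)$.

The favor pays off once few unadvised vertices remain, because every good matching must then use advised ones. The payoff is of order $\eta m_kT$, where $m_kT$ measures the input that remained when the stage began. Stage $k$ thus multiplies the stake by about $m_k/\delta$. The two theorems differ because $m_k$ shrinks by a factor $O(K)$ per stage without weights, but may be squared with weights.

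**Theorem 6.** *In both cases, Parlay is $(\rho-2\varepsilon_1)$-robust and $(\rho+\delta/16)$-consistent.*

### 3.1 Primal-dual analysis

Consider one $(\eta,\omega)$-step. Let $X_u^-,A_u^-$ be the levels before it and $X_u,A_u$ the levels after it. Put
$$\gamma:=\max_u b_u\,p(X_u),\qquad\beta:=\max_u b_u\,q(A_u,X_u)\le\gamma.$$
We write $\int\cdots dx$ for integration over the flow of the step. Here $u$ is the recipient of the unit $dx$, and $z$ is its level at that moment, so $b_u\,dx=w_u\,dz$. The total flow is $\theta$ unless $\gamma=\beta=0$.

The *residue* of the step is $R:=R_1+\dots+R_5$, where the non-negative terms are
$$R_1:=\int(b_up(z)-\gamma)^+dx,\qquad R_2:=\sum_u a_u\big(\gamma-b_up(X_u)\big),$$
$$R_3:=\sum_u w_uA_u^-\big(p(X_u^-)-p(X_u)\big),\qquad R_4:=\theta\,\Delta\mathsf{ALG},\qquad R_5:=\int b_u\mathbb 1[z<\tau]\,dx.$$
For a test function $\omega$, define
$$W_\omega:=\sum_u w_u\int_0^{X_u}\omega(z)\,dz,\qquad Y_\omega:=\sum_u w_u(1-A_u)\,\omega(X_u).$$

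**Lemma 7.** *Every $(\eta,\omega)$-step satisfies the following.*

- *(a) $\Delta S\ge-9\eta R$.*
- *(b) $\Delta C\ge R/2-R_4-R_5$.*
- *(c) $\sum_u a_ub_u\tilde\omega(X_u)\le\Delta W_{\tilde\omega}+7R$ for every test function $\tilde\omega$ with the same $\tau$.*
- *(d) $\Delta\Phi-\theta\beta\ge\eta\,(\Delta W_\omega/2-8R)$.*

*Proof.* Let $L:=\int(\gamma-b_up(z))^+dx$, so that $\Delta\Phi=\theta\gamma+R_1-L$. We first bound $L$. The push contributes at most $3\eta R_2$ to it.

A vertex $u$ that receives flow in the fill phase ends with $b_uq(A_u,X_u)=\beta$. We claim that such a vertex satisfies
$$\gamma-b_up(X_u)\le3\eta\,b_u\big(A_u+\mathbb 1[X_u<\tau]\big).\tag{2}$$
In case (W), we have $q\ge(1-\eta)p$, and (2) follows from
$$(1-\eta)\gamma\le\beta\le b_u\Big[(1-\eta)p(X_u)+\eta\big(A_u+\mathbb 1[X_u<\tau]\big)\Big].$$
In case (U), let $\ell$ be the lowest level of a neighbor after the step, with $\ell:=1$ if there is none. Then $\gamma=p(\ell)$ and $q(0,\ell)\le\beta\le q(0,X_u)+\eta A_u$. Hence $p(\ell)-p(X_u)\le X_u-\ell\le3\eta A_u$, which proves (2).

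Since $A_u\le A_u^-+\theta$ and $-p'\ge1/3$, we also have
$$\int b_uA_u\,dx\le3R_3+R_4.\tag{3}$$
Combining these bounds gives $L\le3\eta(R_2+3R_3+R_4+R_5)\le9\eta R\le0.3R$.

For (a), the maximum in the definition of $S$ grows by at most $\theta\gamma$. Indeed, no $p(X_u)$ increases, and the new slice contributes at most $\theta\gamma$. Thus $\Delta S\ge-L$.

For (b), the inequality $\sum_ua_u\le\theta$ gives
$$\Delta C=\Delta\Phi-\sum_u a_ub_up(X_u)+R_3\ge R_1+R_2+R_3-L\ge R/2-R_4-R_5.$$

For (c), let $\nu:=\tilde\omega(\ell)$ in case (U) and $\nu:=\gamma$ in case (W). Note that $\nu=0$ if $\gamma=0$. In both cases every unit of flow satisfies
$$|b_u\tilde\omega(z)-\nu|\le3|b_up(z)-\gamma|+b_u\mathbb 1[z<\tau].$$
Therefore
$$\int|b_u\tilde\omega(z)-\nu|\,dx\le3(R_1+L)+R_5\le4R,\qquad\text{so}\qquad\theta\nu\le\Delta W_{\tilde\omega}+4R.\tag{4}$$
Likewise, $b_u\tilde\omega(X_u)\le\nu+3(\gamma-b_up(X_u))$ for every $u$. The left side of (c) is thus at most $\theta\nu+3R_2$, and (c) follows.

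For (d), apply (4) with $\tilde\omega=\omega$. The push sends at most $\theta/10$ units, so it contributes at most $\theta\nu/10+4R$ to $\Delta W_\omega=\int b_u\omega(z)\,dx$. The fill phase therefore contributes at least $\Delta W_\omega/2-5R$.

Now write $\Delta\Phi-\theta\beta=\int(b_up(z)-\beta)\,dx$. The push contributes at least $-3\eta R_2$ to this integral. During the fill phase $b_uq(A_u,z)\ge\beta$, so the integrand is at least $\eta b_u(1-A_u)\omega(z)$. Using (3), we get
$$\Delta\Phi-\theta\beta\ge\eta\big(\Delta W_\omega/2-5R-3R_3-R_4-3R_2\big)\ge\eta\,(\Delta W_\omega/2-8R).\qquad∎$$

From now on, a *time* is a moment between steps.

**Lemma 8.** *Suppose that all steps between times $t_0$ and $t$ are $(\eta,\omega)$-steps, and let $\bar R$ be their total residue. Then*
$$S(t)-S(t_0)\ge\eta\Big(\frac{W_\omega(t)-W_\omega(t_0)}2-Y_\omega(t)-8\bar R\Big).$$

*Proof.* The values $q(A_u,X_u)$ do not increase over these steps. So for each of these steps, with its bids $b_u$ and its value $\beta$, and for every $u$,
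$$b_u\,p(X_u(t))\le\beta+\eta\,b_u(1-A_u(t))\,\omega(X_u(t)).$$
Take any feasible allocation at time $t$, with levels $M_u\le1$. The slices after $t_0$ contribute at most $\sum\theta\beta+\eta Y_\omega(t)$ to $\sum_uw_uM_up(X_u(t))$, where the first sum is over these steps. The earlier slices contribute at most the maximum that defines $S(t_0)$. Hence
$$S(t)-S(t_0)\ge\sum(\Delta\Phi-\theta\beta)-\eta Y_\omega(t),$$
and Lemma 7(d) completes the proof. ∎

### 3.2 Robustness analysis

**Lemma 9.** *In either copy, $S\ge-\frac43\varepsilon_1T$ throughout the campaign of scale $T$. Each copy is $(\rho-2\varepsilon_1)$-robust.*

*Proof.* Initially $S=0$, and by Lemma 7(a), steps with $\eta=0$ do not decrease $S$. A stage $k\ge2$ can lose only $\varepsilon_kT$, which is the amount won in stage $k-1$. So a campaign never lowers $S$ by more than $\varepsilon_1T$ from its starting value.

The scales used so far sum to at most $\frac43T\le\frac43\mathsf{OPT}$. This gives the first claim, and Lemma 5 gives the second. ∎

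### 3.3 Consistency analysis

Fix an instance with positive optimum. One of the copies has a campaign of a scale $T$ such that the final optimum lies in $[2T,4T)$. The input ends during this campaign. We will show that this copy ends with
$$\mathsf{ALG}-\rho\,\mathsf{ADVICE}\ge\delta T.\tag{5}$$
For the next two lemmas, assume that (5) fails. A superscript $*$ denotes final values. Put $F_k(t):=W_{\omega_k}^*-W_{\omega_k}(t)$ and $Y_k:=Y_{\omega_k}$.

**Lemma 10.** *We have $Z^*\le6\delta T$, and the total residue of the campaign is less than $\xi T$. No stage is lost. At the start of the campaign, $F_1\ge m_1T$.*

*Proof.* By Lemma 9, $C\ge S\ge-\delta T$ throughout the campaign. By Lemma 5, $C^*+Z^*/e<\delta T$. So $Z^*\le6\delta T$, and $C$ grows by less than $2\delta T$ over the campaign.

For a set $I\subseteq[0,1]$ of measure $|I|$, the value of all flow sent at levels in $I$ is
$$\sum_uw_u\,\big|I\cap[0,X_u^*]\big|\le\sum_uw_u\big(A_u^*|I|+(1-A_u^*)X_u^*\big)\le(4|I|+6\delta)T.\tag{6}$$
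Thus $\sum R_5\le(4\tau+6\delta)T$. Since $\theta\le\delta$, also $\sum R_4\le4\delta T$. Summing Lemma 7(b) over the campaign gives
$$\sum R<(24\delta+8\tau)T\le\xi T.$$
By Lemma 7(a), stage $k$ lowers $S$ by less than $9\eta_k\xi T=\varepsilon_kT$, so it is not lost.

The campaign starts with $\mathsf{ALG}\le T$ and, by Lemma 9, ends with $\mathsf{ALG}\ge1.2T$. By (6) and $\delta\le1/120$, it sends flow of value at least $T/20$ at levels in $[1/80,79/80]$. On that interval $p\ge1/81$. So $F_1\ge81^{-(K+1)}T/1600$ in case (U), and $F_1\ge T/1620$ in case (W). Both bounds are at least $m_1T$. ∎

The next lemma uses the fact that almost all partly filled vertices must eventually be advised. If many of them are still unadvised, then much of the input is still to come.

**Lemma 11.** *Let $k\le K$, and let $t$ be a time in the campaign with $F_k(t)/2+Y_k(t)\ge m_kT/4$. Then $F_{k+1}(t)\ge m_{k+1}T$.*

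*Proof.* In $Y_k(t)$, split $1-A_u(t)$ into $1-A_u^*$ and $A_u^*-A_u(t)$. The first part contributes at most $Z^*\sup_z\omega_k(z)/z$. This is at most $6\delta T$ in case (U) and at most $6\delta T/\tau=6\tau T$ in case (W), so it is at most $\xi T$.

For the second part, let
$$V_u:=\int_{X_u(t)}^{X_u^*}(-\omega_k'(z))^+dz,\qquad V:=\sum_uw_uA_u^*V_u.$$
At every later time $t'$ we have $\omega_k(X_u(t))\le\omega_k(X_u(t'))+V_u$. Moreover, $w_u(A_u^*-A_u(t))$ is the sum of $a_ub_u$ over the steps after $t$. By Lemmas 7(c) and 10, the second part is at most $F_k(t)+7\xi T+V$.

Since $8\xi\le0.08\,m_k$, the hypothesis now gives
$$\frac{m_kT}6\le\frac32F_k(t)+V.\tag{7}$$

*Case (U).* Here $\omega_k\le\omega_{k+1}$ and $-\omega_k'\le(K+1)\omega_{k+1}$. So the right side of (7) is at most $(K+3)F_{k+1}(t)$, as required.

*Case (W).* Here $F_{k+1}=F_k$. Let $f:=F_k(t)/T+\xi$. Since $V_u\le p(X_u(t))-p(X_u^*)$,
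$$V_u^2\le p(X_u(t))^2-p(X_u^*)^2\le2\int_{X_u(t)}^{X_u^*}p(z)\,dz.$$
As $p(z)\le\omega_k(z)+\mathbb 1[z<\tau]$ and $\sum R_5\le\xi T$, we get $\sum_uw_uV_u^2\le2fT$. Cauchy–Schwarz and $\mathsf{ADVICE}\le4T$ give $V\le\sqrt{8f}\,T$.

Thus (7) implies $m_k/6\le1.5f+\sqrt{8f}$, which forces $f\ge m_k^2/700$. Since $\xi\le m_{k+1}/100$, we conclude that $F_{k+1}(t)/T=f-\xi\ge m_k^2/1000$. ∎

*Proof of Theorem 6.* Robustness follows from Lemma 9. Suppose that (5) fails. We show by induction that each stage $k\le K$ starts at a time $t_0$ with $F_k(t_0)\ge m_kT$ and is won. Lemma 10 gives the starting condition for $k=1$.

Let $t$ be the end of stage $k$, or the end of the input if the stage is unfinished. Then $S(t)-S(t_0)\le\varepsilon_{k+1}T=\eta_km_kT/8$. Lemmas 8 and 10 imply
$$F_k(t)/2+Y_k(t)\ge\big(m_k/2-m_k/8-8\xi\big)T\ge m_kT/4.$$
By Lemma 11, $F_{k+1}(t)\ge m_{k+1}T>0$. So $t$ is not the end of the input, and the stage has ended. By Lemma 10 it was won, which completes the induction.

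After stage $K$ we have $S\ge(\varepsilon_{K+1}-\delta)T>\delta T$, because $\varepsilon_{K+1}=m_K/240>2\delta$. The remaining steps do not decrease $S$. So $C^*>\delta T$, and Lemma 5 gives (5), a contradiction.

Since $\mathsf{ADVICE}\le4T$, this copy earns at least $(\rho+\delta/4)\mathsf{ADVICE}$. The other copy earns at least $(\rho-2\varepsilon_1)\mathsf{OPT}\ge(\rho-\delta/8)\mathsf{ADVICE}$. Their average is at least $(\rho+\delta/16)\mathsf{ADVICE}$. ∎

*Proof of the lower bounds in Theorems 1 and 2.* Let $\Lambda:=\ln(1/\varepsilon)$, and take the least $K\ge5$ for which the bound in (1) is at most $\varepsilon$.

In case (U), $K\sim2\sqrt{\Lambda/\ln\Lambda}$, and so
$$\ln(16/\delta)=K\ln K+O(K)\sim\sqrt{\Lambda\ln\Lambda}.$$
In case (W), $\ln(1/\delta)=\Theta(2^K)$ and $K2^K=\Theta(\Lambda)$, and so $\ln(16/\delta)=\Theta(\Lambda/\ln\Lambda)$. ∎

The guarantee in case (W) carries over to integral AdWords with small bids. If all bid-to-budget ratios are at most a sufficiently small $\mu$, any fractional algorithm can be rounded online while keeping a $1-3\sqrt{\mu\ln(1/\mu)}$ fraction of its value in expectation [CJS25, Section 3.4].

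## 4 Upper bounds on the robustness-consistency tradeoff

We first describe a family of oblivious random adversaries and bound the gain in terms of two of their parameters. We then give one adversary for unweighted graphs and a stronger one that uses weights.

### 4.1 Description of adversaries

**Positions and prices.** For $\kappa\in(0,1)$ and an integer $N$, define a *grid* by $s_i:=\rho\kappa^i$ for $0\le i<N$, and $s_N:=0$. Let
$$h_i:=\frac{s_i-s_{i+1}}{1-s_{i+1}},\qquad\text{so that}\qquad\prod_{i'\ge i}(1-h_{i'})=1-s_i\quad\text{and}\quad\sum_ih_i\le1.\tag{8}$$
We *refine* the grid by letting $\kappa\to1$ and $\kappa^N\to0$. Then $\max_ih_i\to0$, and $h_{i+1}\ge(1-o(1))h_i$ uniformly in $i$.

There are $J$ classes of offline vertices. Class $j\in\{0,\dots,J-1\}$ has $\lceil n\kappa^{-j}\rceil$ vertices of weight $\kappa^j$, so $J=1$ gives an unweighted instance. Let $\Omega$ be the total weight. Every vertex starts *alive* at *position* $0$. Its *price* at position $i$ is $w_us_i$.

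In the analysis of an adversary, $o(1)$ refers to letting $n\to\infty$, then $J\to\infty$ if weights are used, and then refining the grid.

**Sweeps.** A *sweep* consists of batches $t=0,\dots,N+J-2$ of online vertices. Batch $t$ has price $\rho\kappa^t$.

A living vertex that takes part in the sweep starts *running* at the batch whose price equals its own. Each batch is adjacent to all vertices that are currently running. After the batch has been allocated, each running vertex advances one position and may *drop out*. A vertex stops running when it drops out or reaches its prescribed last position. There are two kinds of sweep.

- In a **risky sweep with bias $d\le1/2$**, each running vertex is *marked* or *unmarked*. At position $i$ it drops out with probability $h_i/d$ if marked, and $h_i/(1-d)$ if unmarked. After the sweep we toss an independent coin that shows heads with probability $d$. On heads the marked dropouts die, and on tails the unmarked dropouts die. All other living vertices stay alive.
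- In the **closing sweep**, all living vertices run toward position $N$. A vertex drops out at position $i$ with probability $h_i$, and then it dies. Afterwards, each vertex that is still alive, called a *survivor*, receives a private online neighbor.

An adversary prescribes $K$ risky sweeps with biases $d_1,\dots,d_K$. It performs them in order, stopping early at the first tails, and then performs the closing sweep. We take the grid fine enough that $h_i\le d_k$ for all $i$ and $k$.

The rules for a vertex depend only on its own past and its own random choices, and not on its class. Given the coins, the trajectories of the vertices are therefore independent and identically distributed.

**Batch sizes.** For a batch of a risky sweep, consider the expected number of marked dropouts and the expected number of unmarked dropouts, given the earlier coins. The size of the batch is the larger of the two, rounded up. The *imbalance* of the adversary is the sum, over all these batches, of the price times the absolute difference of the two expectations.

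In the closing sweep, the size of a batch is the expected number of dropouts given the coins, rounded up.

**Advice.** Before a batch, some running vertices *request* advice. Those not yet advised are matched by the advice to distinct online vertices of the batch, as far as its size allows. A survivor that has not been advised is matched by the advice to its private neighbor. The advice is thus an integral matching.

If the expected number of requests in a batch is at most its size, then by independence only $O(\sqrt n)$ requests are refused in expectation.

**Lemma 12.** *Suppose that the imbalance is $o(\Omega)$ and that $\mathbb E[\mathsf{ADVICE}\mid K\text{ heads}]\ge(1-\zeta-o(1))\Omega$. Then every $(\rho-\varepsilon)$-robust and $c$-consistent algorithm satisfies*
$$c-\rho\le\zeta+\frac{\varepsilon}{d_1\cdots d_K}.$$

*Proof.* Condition on everything up to and including the algorithm's allocation of some batch. The dropouts of this batch and the coin of this sweep have not yet been drawn. So a vertex running at position $i$ dies on account of this batch with probability exactly $h_i$, whether or not it is marked. Otherwise it has reached position $N$, or it will run in a later batch at position $i+1$. By backward induction and (8), it survives with conditional probability $1-s_i$.

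We have
$$\mathsf{ALG}\le\sum_{u\text{ survives}}w_u+\sum_{v\text{ in a batch}}\ \sum_uw_ux_{u,v}\mathbb 1[u\text{ dies}].$$
Under the above conditioning, the expected term of $v$ is at most the price of its batch. By the choice of batch sizes, the expected total price of all online vertices in batches is at most the expected total price at which vertices die, plus the imbalance, plus $o(\Omega)$.

A vertex is alive at position $i$ with probability $1/(e(1-s_i))$. Hence
$$\frac{\mathbb E[\mathsf{ALG}]}\Omega\le\frac1e+\sum_i\frac{s_ih_i}{e(1-s_i)}+o(1)=\frac1e+\frac1e\int_0^\rho\frac{s\,ds}{(1-s)^2}+o(1)=\rho+o(1).$$

Now fix the coins. The number of deaths in a batch is a sum of independent indicators, and its mean is at most the batch size. So, in expectation, all but $O(\sqrt n)$ of these vertices can be matched into that batch. Survivors can be matched to their private neighbors. Thus $\mathbb E[\mathsf{OPT}\mid\text{coins}]\ge(1-o(1))\Omega$.

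Let $P:=d_1\cdots d_K$. Apply consistency on the event of $K$ heads, and robustness on its complement. In the limit,
$$P\,c\,(1-\zeta)+(1-P)(\rho-\varepsilon)\le\rho.$$
Since $c\le1$, the claim follows. ∎

### 4.2 Unweighted setting

Let $\sigma$ be a grid value. In a risky sweep with bias $d$, a vertex runs in *ordinary mode with floor $\sigma$* as follows.

- It stops on dropping out or on reaching the position with $s_i=\sigma$.
- When it starts running, it is marked with probability $d$ and makes no request.
- If it is unmarked at position $i$ and continues to run, it becomes marked with probability $(1-2d)h_i/(1-d-h_i)$. In that case it requests advice in the next batch.

Marks last until the end of the sweep. In an *ordinary sweep*, all living vertices with $s_i>\sigma$ run in this mode.

**Lemma 13.** *Given its past before the sweep, a vertex that is still running in ordinary mode at position $i$ becomes a marked dropout there with probability $h_i$, and an unmarked dropout with probability $h_i$. On a sufficiently fine grid, its probability of making a request in any batch is at most its probability of being a marked dropout in that batch.*

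*Proof.* We show by induction that a running vertex is marked with probability $d$, which gives the first claim. If this holds at position $i$, the vertex avoids dropping out with probability $1-2h_i$. It does so and is then marked with probability
$$(d-h_i)+(1-2d)h_i=d(1-2h_i).$$
This completes the induction.

Given that the vertex runs at position $i$ and $s_{i+1}>\sigma$, it makes a request at position $i+1$ with probability $(1-2d)h_i$. It is a marked dropout there with probability $(1-2h_i)h_{i+1}$, which is larger on a fine grid. ∎

Ordinary sweeps therefore have no imbalance, and their refused requests have expected weight $o(\Omega)$.

Consider $k$ consecutive ordinary sweeps with the same floor, all ending in heads. A vertex that is still alive above the floor was an unmarked dropout in each of them, at increasing positions. By Lemma 13 and (8), this has probability at most
$$\sum_{i_1<\dots<i_k}h_{i_1}\cdots h_{i_k}\le\frac1{k!}.\tag{9}$$

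**Theorem 14.** *For all integers $K\ge2$ and all $\varepsilon\in[0,\rho]$,*
$$G_{\rm uw}(\varepsilon)\le\frac{K+1}{K!}+\varepsilon\prod_{j=1}^Kj^{\,j}.$$

*Proof.* Take $J=1$ and $K$ ordinary sweeps with floor $0$ and biases $d_k:=(k-1)!/K!$. Then $1/(d_1\cdots d_K)=\prod_jj^{\,j}$.

Condition on $K$ heads. A vertex is left unadvised only if it was marked at the start of a run, if a request of its was refused, or if it died in the closing sweep. By (9), the expected fraction of such vertices is at most
$$\sum_{k=1}^K\frac{d_k}{(k-1)!}+o(1)+\frac1{K!}=\frac{K+1}{K!}+o(1).$$
Now apply Lemma 12. ∎

*Proof of the upper bound in Theorem 1.* Take the largest $K$ with $K^{K(K+3)/2}\le1/\varepsilon$. The second term in Theorem 14 is then at most $K^{-K}$, so $G_{\rm uw}(\varepsilon)\le(K+2)/K!$. With $\Lambda=\ln(1/\varepsilon)$, we again have $K\sim2\sqrt{\Lambda/\ln\Lambda}$, and hence $\ln K!\sim\sqrt{\Lambda\ln\Lambda}$. ∎

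### 4.3 Vertex-weighted setting

With weights, a light vertex at an early position can share a batch with a heavy vertex at a late position. This lets the adversary eliminate all lagging vertices in a single sweep. The new laggards that this creates are already close to position $N$.

**Theorem 15.** *For all integers $Q\ge6$,*
$$G_{\rm vw}(\varepsilon)\le O\big(Q\,2^{-2^Q}\big)+\varepsilon\,2^{O(Q2^Q)}.$$

*Proof.* Let $\sigma_k:=\rho\,2^{-2^k}$ for $5\le k\le Q$. We use grids in which $\kappa$ is an integer root of $1/2$, so that all $\sigma_k$ are grid values. Every risky sweep has bias $d:=\sigma_Q^2$. All probabilities below are conditioned on heads in the completed sweeps.

**The invariant.** We proceed in rounds $k=5,\dots,Q-1$. Before round $k$, every living vertex at a position $i<N$ will have $s_i\ge\sigma_k$. Call it *waiting* if $s_i=\sigma_k$, and *late* if $s_i>\sigma_k$. We maintain
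$$\Pr[\text{late}]\le\sigma_k^2/100,\qquad\Pr[\text{waiting}]\ge1/10,\tag{10}$$
and the same statements hold with $k=Q$ after the last round.

By (9), a constant number of initial ordinary sweeps with floor $\sigma_5$ establishes the first inequality for $k=5$.

For the second inequality, a vertex that has never dropped out is waiting. Under the rules below, such a vertex has only run in ordinary mode or unmarked. Its conditional probability of a first dropout at position $i$ is therefore at most $2h_i$. On a fine grid, $\prod_i(1-2h_i)\ge1/10$ by (8).

**A round.** Round $k$ begins with the following risky *exchange sweep*, which has a parameter $\alpha\in[0,1]$.

- Each late vertex runs marked, with last position $N$. It requests advice in its first batch with probability $1-d/\sigma_k$.
- Each waiting vertex becomes a *driver* with probability $\alpha$. A driver runs unmarked down to $\sigma_{k+1}$.
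- The other waiting vertices run in ordinary mode with floor $\sigma_{k+1}$.

Four ordinary sweeps with floor $\sigma_{k+1}$ complete the round.

After heads in the exchange sweep, every formerly late vertex is dead or at position $N$. A formerly waiting vertex is late after the round only if it drops out in all five sweeps. Since $\sum_{i:\,s_i\le\sigma_k}h_i\le2\sigma_k$, this has probability at most $(4\sigma_k)^5\le\sigma_{k+1}^2/100$. So (10) is preserved.

**Imbalance.** Define the *value* of a type of event in a sweep as $\sum_is_i\Pr[\text{the event occurs at position }i]$. Call batch $t$ *interior* if $N-1\le t\le J-1$. In an interior batch, the expected number of events of a given type is
$$\sum_{i<N}\lceil n\kappa^{i-t}\rceil\Pr[\text{the event occurs at position }i]=\frac{n\kappa^{-t}}\rho\cdot\text{value}+O(N).\tag{11}$$
The other batches involve only the first $N$ and the last $N$ classes, whose total weight is $o(\Omega)$. They contribute $o(\Omega)$ to the imbalance and to the weight of refused requests.

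By Lemma 13 and (11), it suffices to choose $\alpha$ so that the dropouts of drivers and the dropouts of late vertices have equal value. The latter value is at most $\sigma_k^2/100$ by (10). The former is proportional to $\alpha$. A driver avoids dropping out with probability at least $1-4\sigma_k\ge1/2$, so for $\alpha=1$ this value is at least
$$\frac1{10}\cdot\frac12\sum_{i:\ \sigma_{k+1}<s_i\le\sigma_k}s_i(s_i-s_{i+1})\ge\frac{\sigma_k^2-\sigma_{k+1}^2}{40}\ge\frac{\sigma_k^2}{100}.$$
A suitable $\alpha$ therefore exists, and the imbalance is $o(\Omega)$.

**Requests.** Consider a late vertex that starts the exchange sweep at grid value $s>\sigma_k$. Its move from position $i$ lowers its grid value by $s_i-s_{i+1}\le h_i$, and is a dropout with probability $h_i/d$. It drops out at most once, so its expected total decrease is at most $d$.

If it never drops out, it ends at grid value $0$. Hence the expected grid value at which it drops out, counted as $0$ if it never does, is at least $s-d\ge(1-d/\sigma_k)s$. So the requests of late vertices have no more value than their dropouts. By (11) and Lemma 13, refused requests have expected weight $o(\Omega)$.

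**Value of the advice.** There are $K=O(Q)$ risky sweeps. Given $K$ heads, and apart from refused requests, a vertex can remain unadvised in only three ways.

1. It is marked at the start of a run in ordinary mode. This has probability at most $Kd$.
2. It is late in some round and makes no request. This has probability at most $Qd/\sigma_Q$.
3. It dies in the closing sweep. By (8) and (10), this has probability at most $\sigma_Q+\sigma_Q^2$.

Lemma 12 thus applies with $\zeta=O(Q\sigma_Q)$ and $d^{-K}=2^{O(Q2^Q)}$. ∎

*Proof of the upper bound in Theorem 2.* Take the largest $Q$ for which the second term in Theorem 15 is at most $\sqrt\varepsilon$. Then $Q2^Q=\Theta(\Lambda)$, so $2^Q=\Theta(\Lambda/\ln\Lambda)$. It follows that
$$G_{\rm ad}(\varepsilon)\le G_{\rm vw}(\varepsilon)\le\exp(-c_0\Lambda/\ln\Lambda)$$
for some constant $c_0>0$ and all small $\varepsilon$. ∎

## 5 Conclusion and Open Problems

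We determined how the robustness-consistency tradeoff approaches its endpoint at robustness $1-1/e$. Extra consistency always costs some robustness, but the cost is superpolynomially small, and it is much smaller without vertex weights than with them.

Three questions remain. Theorem 1 identifies the leading constant in the exponent, whereas Theorem 2 does not. The constants in Parlay are large, and it would be useful to know whether reinvesting a global surplus also improves the tradeoff at moderate $\varepsilon$. Finally, our upper bounds apply to randomized integral matching, but we do not know whether integral algorithms can attain them without a small-bids assumption.
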